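# The landscape of optimal control problems with a unique optimal input: Removing spurious solutions by dilation invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global guarantees for local search over deterministic policies usually require the single-period problems of dynamic programming (DP) to be free of spurious solutions. We study smooth finite-horizon problems with a compact convex state space and unconstrained inputs. At every state, the optimal Q-function has a unique global minimizer with quadratic growth, but it may have any number of spurious local minimizers. Suppose that the transition densities are smooth and positive and that the optimal Q-functions are strongly star-shaped at one known state. We give explicit basis functions such that, once enough of them are used, the one-shot problem has exactly one stationary point, and gradient descent finds it from every initialization. No regularizer is added, the class need not contain the optimal policy, and the required number of scalar basis functions is independent of the horizon and the input dimension. A guarantee for arbitrary bases, in contrast, requires star-shapedness at every state, and a converse theorem of Kim, Ding, Bi, and Lavaei fails for two inputs. For deterministic or stochastic regulation to an equilibrium in a ball, we show that DP with polynomial policies of high degree has exactly one stationary point at each step, provided that the cost is normalized and the states are sampled suitably.

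## I. Introduction

Dynamic programming (DP) solves an optimal control problem by minimizing a Q-function over the input at every state and time [2]. For nonlinear systems these sub-problems are nonconvex, and they are solved by local search. The alternative is one-shot optimization, in which the parameters of all time steps are tuned together, as in policy gradient methods. Either method may stop at a spurious solution. Multimodal Q-functions are a documented cause of this failure in reinforcement learning [3].

Much of the theory for deterministic policies transfers a good landscape from the single-period problems to the one-shot problem. The linear quadratic regulator is the basic example [4]. Bhandari and Russo [5] exclude suboptimal stationary points in finite horizon when the class contains an optimal policy and the state-averaged single-period problems have no such points. Chen, Hu, and Zhao [6] obtain rates polynomial in the horizon from a gradient dominance condition on those problems. Kim, Ding, Bi, and Lavaei [1] compare the two landscapes directly. They show that local minimizers of parameterized DP are local minimizers of the one-shot problem, and they state a converse for linear combinations of basis functions when DP has a single stationary policy. A star-convexity condition is used for gain scheduling in [7]. Other guarantees optimize over distributions of inputs or of policies [8]–[10], which is a different search space.

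This paper addresses the following question: *Can a rich class of deterministic policies have no spurious solution at all, even though the Q-functions have spurious local minimizers at most states?*

We show that it can, for smooth finite-horizon problems with a compact convex state space, unconstrained inputs, and a unique optimal input with quadratic growth at every state. The usual descent direction moves each input straight toward its optimal value, and it fails when a barrier lies between them. We instead dilate the policy error about a state at which the problem is easy. This enlarges the set of states where the input is correct. If the policy class is invariant under the dilation, the direction is available in the parameter space.

Extending a solution outward from one state is the idea behind continuation methods [11], [12] and Al'brekht's method [13]. It is also known that variation in the data can remove spurious trajectories in time-varying optimization [14]. Our results concern all stationary points of a fixed objective, and no path is followed. The main identities are of Pohozaev type [15]. Their use to prove uniqueness of critical points comes from the calculus of variations [16], [17].

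**Contribution and Outline.** Within the class of problems above, we consider three settings.

1. In Section II, we study one-shot optimization under an *arbitrary basis*, with smooth positive transition densities. The sublevel sets are connected for every linear class containing the optimal policy if and only if the optimal Q-functions are star-shaped at every state. We also give a two-input counterexample to [1, Theorem 9].

2. In Section III, we prove the main result under the same noise assumption. For an explicit *dilation-invariant basis* of sufficiently high degree, strong star-shapedness at a single state implies that the one-shot problem has exactly one stationary point. We also obtain a global gradient inequality whose constants do not depend on the horizon or the input dimension. The required degree can be extremely large as a function of the state dimension and the regularity bounds.

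3. In Section IV, we study DP under *polynomial policies* for regulation to an equilibrium in a ball. Neither noise nor star-shapedness is needed, but the cost is normalized and the sampling law is chosen by the designer. For high degree, each step has exactly one stationary point. For polynomial optimal policies, we determine which smooth radial sampling laws work, apart from one borderline law. A version for smooth neural networks follows.

Section V concludes the paper. Table I summarizes the results.

**Table I.** Theorems and their assumptions, in addition to Assumption 1.

| Theorem | Method | Policy class | Setting | Star-shaped | Optimal policy in class | Result |
|---|---|---|---|---|---|---|
| 1 | one-shot | any linear class | positive densities | at every state | yes | connected sublevel sets, and converse |
| 2 | one-shot | Definition 2, high degree | positive densities | at one state | not needed | one stationary point, with a rate |
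| 3 | DP | polynomials | equilibrium, radial sampling | not needed | yes | condition on the sampling law |
| 4 | DP | polynomials, high degree | equilibrium, smooth data, sampling law (12) | not needed | not needed | one stationary point per step |

**Notation.** We write $|\cdot|$ for the Euclidean norm and the induced operator norms. The norm and inner product of $L^2(X)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_\infty$ is the supremum norm. For a tuple, $\|\pi\|^2=\sum_k\|\pi_k\|^2$. For a scalar or vector function $g$, we set $x\cdot\nabla g=\frac{d}{dt}g(tx)|_{t=1}$. The constants $C,c>0$ may change from line to line.

## II. One-Shot Optimization under an Arbitrary Basis

### A. Problem Formulation

Let $X\subset\mathbb R^N$ be compact and convex, with the origin in its interior. Consider the system
$$x_{k+1}=f_k(x_k,u_k,w_k)\in X,\qquad u_k\in\mathbb R^M,\qquad k=0,\dots,n-1,$$
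where $x_0,w_0,\dots,w_{n-1}$ are independent. The stage costs $c_k(x,u)$ and the terminal cost $c_n(x)$ are continuous. A policy $\pi=(\pi_0,\dots,\pi_{n-1})$ consists of continuous maps $X\to\mathbb R^M$. Starting from $J_n^\pi=c_n$, define
$$Q_k^\pi(x,u)=c_k(x,u)+\mathbb E\,J_{k+1}^\pi(f_k(x,u,w_k)),\qquad J_k^\pi(x)=Q_k^\pi(x,\pi_k(x)).$$
The optimal functions $Q_k^*$ and $J_k^*$ obey the same recursion with $J_k^*(x)=\inf_uQ_k^*(x,u)$. Put $\mathcal J(\pi)=\mathbb EJ_0^\pi(x_0)$ and $\mathcal J^*=\mathbb EJ_0^*(x_0)$. Given finite-dimensional linear spaces $V_k$ of continuous maps, the one-shot problem is
$$\min_{\pi\in V_0\times\dots\times V_{n-1}}\mathcal J(\pi).\tag{P1}$$

**Definition 1.** A point is *stationary* if the gradient of the objective vanishes there. A stationary point or local minimizer is *spurious* if it is not a global minimizer.

The gradient $\nabla\mathcal J$ is taken in $L^2$-orthonormal coordinates. The following assumption is in force throughout.

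**Assumption 1.** There is $L\ge1$ such that, for every $k$:

1. $Q_k^*$ is $C^2$, and $\nabla_u^2Q_k^*$ is bounded by $L$ and is $L$-Lipschitz in each of $x$ and $u$.
2. $Q_k^*(x,\cdot)$ has a global minimizer $\phi_k(x)$, and $\phi_k$ extends to a $C^{N+2}$ map on $\mathbb R^N$ whose derivatives of orders $0,\dots,N+2$ are bounded by $L$.
3. $B_k(x,e):=Q_k^*(x,\phi_k(x)+e)-J_k^*(x)\ge|e|^2/L$ for all $x\in X$ and $e\in\mathbb R^M$.

For a smooth Q-function that grows at least quadratically in $u$, the last condition holds for some $L$ exactly when the global minimizer is unique and has a positive definite Hessian at every state. It does not exclude other local minimizers.

Taylor's formula gives $B_k(x,e)=\int_0^1(1-t)\,e^\top\nabla_u^2Q_k^*(x,\phi_k(x)+te)\,e\,dt$. Consequently,
$$B_k\le\tfrac L2|e|^2,\quad|\nabla_eB_k|\le L|e|,\quad|\nabla_xB_k|\le L^2|e|^2,\quad\nabla_e^2B_k\succeq \tfrac1LI\ \text{ if }|e|\le L^{-2}.\tag{1}$$
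For a policy $\pi$, put $e_k=\pi_k-\phi_k$ and $R_k=Q_k^\pi-Q_k^*$. Then
$$\begin{aligned}R_k(x,u)&=\mathbb E\,(J_{k+1}^\pi-J_{k+1}^*)(f_k(x,u,w_k)),\\ J_k^\pi(x)-J_k^*(x)&=B_k(x,e_k(x))+R_k(x,\pi_k(x)).\end{aligned}\tag{2}$$

**Assumption 2.** The state $x_0$ has a $C^1$ density $\rho_0$ on $X$. The next state has a density $p_k(y|x,u)$ that is $C^2$ in $(y,x,u)$. These densities take values in $[1/L,L]$, and the stated derivatives are bounded by $L$.

Under Assumption 2, the density $\rho_k$ of $x_k$ is $C^1$ and satisfies $1/L\le\rho_k\le L$ and $|\nabla\rho_k|\le L$ for every policy. Iterating (2) yields
$$\mathcal J(\pi)-\mathcal J^*=\sum_k\int_X\rho_k\,B_k(x,e_k(x))\,dx\ \ge\ L^{-2}\sum_k\|e_k\|^2.\tag{3}$$
In particular, (P1) has a global minimizer. Define $\gamma=1-\operatorname{vol}(X)/(2L)\in[\frac12,1)$ and
$$\Delta_k=\sum_{j>k}\gamma^{j-k}\|e_j\|^2,\qquad G_k(x)=\rho_k(x)\nabla_uQ_k^\pi(x,\pi_k(x)).$$
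The next lemma controls the coupling between time steps. The fact that later errors affect earlier gradients only to second order is also central to [6].

**Lemma 1.** Suppose that Assumptions 1 and 2 hold. Let $\pi,\pi'$ be policies, and let $b$ bound all the norms $\|e_k\|$ and $\|e_k'\|$. The following hold with constants $C,r_*>0$ that depend only on $X$ and $L$.

1. The first and second derivatives of $R_k$ are bounded by $C\Delta_k$, and $\|G_k\|\le C(\|e_k\|+\Delta_k)$.
2. $\|\rho_k-\rho_k'\|_\infty\le C\sum_{j<k}\gamma^{k-j}\|\pi_j-\pi_j'\|$. The derivative of $\mathcal J$ at $\pi$ in a direction $g$ is $\sum_k\langle G_k,g_k\rangle$.
3. $\|G-G'\|\le C(1+b^2)\|\pi-\pi'\|$.
4. If $\|e_k\|_\infty,\|e_k'\|_\infty\le r_*$ for all $k$, then $\langle G-G',\pi-\pi'\rangle\ge\|\pi-\pi'\|^2/(2L^2)$.

*Proof.* Let $\delta_k=\|\pi_k-\pi'_k\|$ and $P_k\sigma(y)=\int p_k(y|x,\pi_k(x))\sigma(x)\,dx$. If $\int\sigma=0$, we may subtract $1/L$ from the kernel, so $\|P_k\sigma\|_{L^1}\le\gamma\|\sigma\|_{L^1}$. Also, $\|P_k\sigma\|_\infty\le L\|\sigma\|_{L^1}$. Thus a product of $m\ge0$ such operators has norm at most $C\gamma^m$ on bounded functions with zero integral. For any bounded $\sigma$, the function $(P_k-P_k')\sigma$ has zero integral and is bounded by $C\delta_k\|\sigma\|_\infty$.

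By (2),
$$R_k(x,u)=\sum_{j>k}\int_XB_j(y,e_j(y))\,\big[P_{j-1}\cdots P_{k+1}\,p_k(\cdot|x,u)\big](y)\,dy.\tag{4}$$
Every first or second derivative of $p_k(\cdot|x,u)$ along unit directions in $(x,u)$ has zero integral and is bounded by $L$. Together with (1), this proves the first statement.

The density estimate follows from $\rho_k-\rho_k'=\sum_{j<k}P_{k-1}\cdots P_{j+1}(P_j-P_j')\rho_j'$. The formula for the derivative then follows from the performance difference identity [18],
$$\mathcal J(\pi')-\mathcal J(\pi)=\sum_k\int_X\rho_k'\,\big[Q_k^\pi(x,\pi_k'(x))-Q_k^\pi(x,\pi_k(x))\big]dx.$$

Next, differentiate (4) and telescope the operator products. This gives
$$\|\nabla_uR_k-\nabla_uR_k'\|_\infty\le C\sum_{j>k}\gamma^{j-k}\Big(b\delta_j+b^2\sum_{k<i<j}\delta_i\Big)\le C(b+b^2)\sum_{j>k}\gamma^{j-k}\delta_j.$$
Write $G_k-G_k'=\rho_k[\nabla_eB_k(x,e_k)-\nabla_eB_k(x,e_k')]+E_k$, where
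$$E_k=(\rho_k-\rho_k')\nabla_uQ_k^{\pi'}(x,\pi_k')+\rho_k\big[\nabla_uR_k(x,\pi_k)-\nabla_uR_k'(x,\pi_k')\big].$$
The preceding bounds give $\|E_k\|\le C(b+b^2)\sum_j\gamma^{|j-k|}\delta_j$. By Young's convolution inequality, $\|E\|\le C(b+b^2)\|\pi-\pi'\|$, which proves the third statement.

Finally, take $r_*\le L^{-2}$. By (1), the terms involving $B_k$ contribute at least $L^{-2}\|\pi-\pi'\|^2$ to the inner product. We may take $b=r_*\operatorname{vol}(X)^{1/2}$, so $E$ removes at most half of this when $r_*$ is small. ∎

### B. From DP to one-shot optimization

We call $Q_k^*(x,\cdot)$ *star-shaped* if $e\cdot\nabla_eB_k(x,e)\ge0$ for all $e$. This is exactly the property needed for a guarantee that ignores the choice of basis.

**Theorem 1.** Under Assumptions 1 and 2, the following are equivalent.

1. $Q_k^*(x,\cdot)$ is star-shaped for all $k$ and $x$.
2. For every choice of spaces $V_k\ni\phi_k$, all sublevel sets of (P1) are connected.

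If these conditions fail, then (P1) has a spurious local minimizer for some spaces $V_k\ni\phi_k$ of dimension at most two.

*Proof.* Assume the first condition. Move $\pi_{n-1}$ along a segment to $\phi_{n-1}$, then move $\pi_{n-2}$ to $\phi_{n-2}$, and so on. While $\pi_k$ moves, the later terms of (3) vanish and $\rho_0,\dots,\rho_k$ are fixed. The cost therefore never increases, and the sublevel sets are connected.

Now suppose that $\bar e\cdot\nabla_eB_k(\bar x,\bar e)<0$. By continuity, we may take $\bar x$ in the interior of $X$. Put $h(t)=B_k(\bar x,t\bar e)$. Since $h'(1)<0$ and $h(t)\to\infty$, there are $1<t_0<t_1$ with $h(t_0)<\min\{h(1),h(t_1)\}$.

Let $0\le g\le1$ be continuous, supported within distance $\epsilon$ of $\bar x$, and equal to one within distance $\epsilon-\epsilon^2$. Let $v$ be the volume of a ball of radius $\epsilon$. Consider the policies
$$\pi_j=(1+a_j)\phi_j\quad(j\ne k),\qquad\pi_k=(1+a_k)\phi_k+tg\bar e .$$
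For small $\epsilon$, the map $g\bar e$ is not a multiple of $\phi_k$, so $t$ is a linear coordinate on this class. Let $\bar\rho$ be the density of $x_k$ at $\bar x$ under $\phi$. At $a=0$ and $t=t_0$, the excess cost is $v(\bar\rho h(t_0)+o(1))$ as $\epsilon\to0$.

Consider any point with $t\in[1,t_1]$ and no larger cost. By (3), $\|a_j\phi_j\|=O(\sqrt v)$ for every $j$, and hence $\|a_j\phi_j\|_\infty\to0$. By (3) and Lemma 1, its excess cost is at least $v(\bar\rho h(t)-o(1))$, uniformly over such points.

For small $\epsilon$, this sublevel set therefore misses the hyperplanes $t=1$ and $t=t_1$. It contains points with $t=0$ and $t=t_0$, so it is disconnected. A minimizer of $\mathcal J$ over the slab $1\le t\le t_1$ exists by (3), lies in the interior of the slab, and is a spurious local minimizer. ∎

### C. A counterexample

For one input, a Q-function satisfying Assumption 1 and having a single stationary point is star-shaped. This fails for two inputs.

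*Example 1.* Let $h$ be smooth and nondecreasing, with $h=0$ on $[0,1]$ and $h=40$ on $[2,\infty)$. Let $m$ be smooth and positive, with $m=1$ on $[0,2]$ and $m=9$ on $[3,\infty)$. Take $n=N=1$, $M=2$, $c_1=0$, and $x_0$ uniform on $[-\pi,\pi]$. For $u=r(\cos\vartheta,\sin\vartheta)$, set
$$c_0(x,u)=r^2+h(r)\,\frac{\cos^2\frac{\vartheta-x}2}{\cos^2\frac{\vartheta-x}2+m(r)^2\sin^2\frac{\vartheta-x}2}.$$
Where $h>0$, the angular derivative vanishes only if $\vartheta-x$ is a multiple of $\pi$. At those angles, and wherever $h=0$, the radial derivative is at least $2r$. Thus $u=0$ is the only stationary point, for every $x$.

For constant policies $u=\theta\in\mathbb R^2$, averaging over $x$ gives
$$\mathcal J(\theta)=|\theta|^2+\frac{h(|\theta|)}{1+m(|\theta|)}.$$
At $|\theta|=2,3,4$, the values are $24,13,20$. Hence there is a spurious local minimizer with $2<|\theta|<4$.

**Remark 1.** Restrict both the inputs and the parameters in Example 1 to the disk of radius 4. The radial derivative of $c_0$ on its boundary is 8, so no stationary point of DP is added. All hypotheses of [1, Theorem 9] then hold, but the local minimizer above is not a local minimizer of DP. The proof in [1] assumes that each component of $\nabla_uQ$ has the sign of the same component of $u-\phi(x)$. For $M\ge2$, this does not follow from uniqueness of the stationary point.

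## III. One-Shot Optimization under a Dilation-Invariant Basis

### A. Problem Formulation

We now require star-shapedness, in a strong form, at only one interior state. We take this state as the origin.

**Assumption 3.** For every $k$ and $e$, it holds that $e\cdot\nabla_eB_k(0,e)\ge|e|^2/L$.

By Theorem 1, the basis can no longer be arbitrary.

**Definition 2.** For integers $q,d\ge1$, let $\psi(x)=|qx|^{2q^2}$. The space $V_{q,d}$ consists of the policies
$$\mu_\theta(x)=\sum_{|\alpha|\le d}\theta_\alpha\,x^\alpha\exp\big((q+|\alpha|)\psi(x)\big),\qquad\theta_\alpha\in\mathbb R^M,$$
where $\alpha$ is a multi-index of total degree $|\alpha|$.

Put $\tau=x\cdot\nabla\psi=2q^2\psi$, and define the generator of a weighted dilation by
$$Zg=\frac{x\cdot\nabla g+qg}{1+\tau}.$$
Direct differentiation shows that $Z$ multiplies the basis function with index $\alpha$ by $q+|\alpha|$. Hence $ZV_{q,d}\subseteq V_{q,d}$.

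Let $\ell=\max_X|x|$ and
$$K=(N+\ell L^2)L+\ell L^2,\qquad q_0=2L(K+1)+4L^3.$$
In this section, $q\ge q_0$ is fixed, and all constants depend only on $X$, $L$, and $q$. In particular, they do not depend on $n$, $M$, or $d$.

We use two classical facts about polynomials of degree at most $d$.

- *Jackson's theorem* [19]. On a cube, for each fixed $j$, there are linear operators that approximate every $g\in C^j$ by such a polynomial with uniform error at most $Cd^{-j}\|g\|_{C^j}$.
- *Markov's inequality* [20]. On a convex body $Y$, every such polynomial satisfies $\|\nabla P\|_\infty\le C_Yd^2\|P\|_\infty$.

By Markov's inequality, $|P|$ is at least half of its maximum on a copy of $Y$ shrunk by a factor $c/d^2$ about a maximizer. Therefore
$$\|P\|_{C^i(Y)}\le Cd^{N+2i}\|P\|_{L^2(Y)},\qquad i=0,1,2.\tag{5}$$
Taking inner products with unit vectors extends these statements to $\mathbb R^M$-valued maps with the same constants.

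**Lemma 2.** Under Assumption 1, both $\phi_k$ and $Z\phi_k$ are within uniform distance $Cd^{-N-1}$ of $V_{q,d}$. Every $g\in V_{q,d}$ satisfies $\|g\|_\infty\le Cd^N\|g\|$ and $\|Zg\|\le Cd^{N+2}\|g\|$.

*Proof.* The map $T(x)=\exp(\psi(x))\,x$ is a smooth diffeomorphism of $\mathbb R^N$. The space $V_{q,d}$ consists of the maps $\exp(q\psi)\,(P\circ T)$ with $\deg P\le d$. For $g=\phi_k$ or $g=Z\phi_k$, apply Jackson's theorem with $j=N+1$ to $(\exp(-q\psi)g)\circ T^{-1}$ on a cube containing $T(X)$. This proves the first claim.

As a diffeomorphic image of a convex body, $T(X)$ satisfies a uniform interior cone condition. It is thus a union of congruent convex bodies. Applying (5) on each of them and changing variables proves the second claim. ∎

### B. From one state to all states

The next lemma supplies a descent direction regardless of how often the policy moves between different wells of the Q-function.

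**Lemma 3.** Under Assumptions 1–3, every $C^1$ policy satisfies
$$\langle G_k,Ze_k\rangle\ge c\|e_k\|^2-C\Delta_k^2,\qquad k=0,\dots,n-1.$$

*Proof.* Drop the index $k$. Define
$$S(x,e)=R(x,\phi(x)+e)-R(x,\phi(x)),\qquad F=B+S,\qquad\omega=\frac{\rho}{1+\tau}.$$
Then $G=\rho\nabla_eF(x,e(x))$. The chain rule gives
$$\nabla_eF\cdot(x\cdot\nabla e)=x\cdot\nabla\big[F(x,e(x))\big]-x\cdot\nabla_xF.$$
Multiply by $\omega$, apply the divergence theorem, and use $x\cdot\nabla\tau=2q^2\tau$. With $\nu$ the outer normal, we obtain
$$\langle G,Ze\rangle=\int_{\partial X}\omega F\,(x\cdot\nu)+\int_X\omega\,\mathcal LF,\tag{6}$$
where all terms are evaluated at $(x,e(x))$ and
$$\mathcal LF=\Big(\frac{2q^2\tau}{1+\tau}-N-x\cdot\nabla\log\rho\Big)F-x\cdot\nabla_xF+q\,e\cdot\nabla_eF.$$

We claim that $\mathcal LB\ge|e|^2$. By (1) and $|\nabla\log\rho|\le L^2$,
$$|N+x\cdot\nabla\log\rho|\,B+|x\cdot\nabla_xB|\le K|e|^2.$$

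*Case 1:* $|x|\le1/q$. We have $e\cdot\nabla_eB=\int_0^1e^\top\nabla_u^2Q^*(x,\phi(x)+te)\,e\,dt$. This differs from its value at $x=0$ by at most $2L^2|x||e|^2$. By Assumption 3 and $q\ge4L^3$, it is at least $|e|^2/(2L)$. Hence
$$\mathcal LB\ge\big(q/(2L)-K\big)|e|^2\ge|e|^2.$$

*Case 2:* $|x|>1/q$. Here $\tau\ge1$, so
$$\mathcal LB\ge\big(q^2/L-qL-K\big)|e|^2\ge(q-K)|e|^2\ge|e|^2.$$

This proves the claim. By Lemma 1, $|S|+|\nabla_xS|+|e\cdot\nabla_eS|\le C\Delta|e|$. It follows that
$$\mathcal LF\ge|e|^2-C\Delta|e|\ge\tfrac12|e|^2-C\Delta^2,\qquad F\ge|e|^2/L-C\Delta|e|\ge-C\Delta^2.$$
Convexity of $X$ gives $x\cdot\nu\ge0$, and $\omega$ lies between two positive constants. Substitution in (6) completes the proof. ∎

**Theorem 2.** Suppose that Assumptions 1–3 hold and $q\ge q_0$. There are constants $d_0$ and $C$, depending only on $X$, $L$, and $q$, such that the following hold for (P1) with $V_k=V_{q,d}$ and $d\ge d_0$.

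1. There is exactly one stationary point $\hat\pi$. It is the global minimizer, and $\mathcal J(\hat\pi)-\mathcal J^*\le Cn\,d^{-2N-2}$.

2. Every policy in the class satisfies
$$\|\nabla\mathcal J(\pi)\|^2\ge\min\Big\{d^{-6N-8},\ \frac{\mathcal J(\pi)-\mathcal J(\hat\pi)}{L^2}\Big\}.\tag{7}$$

3. Let $\pi^0$ be any initial point, let $D=\mathcal J(\pi^0)-\mathcal J^*$, and let $\Lambda\ge C(1+D)$. For $0<\epsilon<D$, gradient descent with step size $1/\Lambda$ attains $\mathcal J(\pi^t)-\mathcal J(\hat\pi)\le\epsilon$ whenever
$$t\ge2\Lambda\big(D\,d^{6N+8}+L^2\log(D/\epsilon)\big).$$

If $\phi_k\in V_{q,d}$ for all $k$, then $\phi$ is the only stationary point even when $d<d_0$.

*Proof.* Put $\eta=d^{-N-1}$. We first show that every policy with $\|\nabla\mathcal J(\pi)\|\le d^{-3N-4}$ is uniformly close to $\phi$.

By Lemma 2, choose $g_k\in V_{q,d}$ with $\|Z\phi_k-g_k\|_\infty\le C\eta$. The direction $Z\pi_k-g_k$ belongs to $V_{q,d}$ and has norm at most $Cd^{N+2}(1+\|e_k\|)$. By Lemma 1,
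$$\begin{aligned}\langle G_k,Ze_k\rangle&=\langle G_k,Z\pi_k-g_k\rangle+\langle G_k,g_k-Z\phi_k\rangle\\&\le C\eta^2(1+\|e_k\|)+C\eta(\|e_k\|+\Delta_k).\end{aligned}$$
Lemma 3 and Young's inequality now give a constant $C_1$ such that
$$\|e_k\|^2\le C_1(\Delta_k^2+\eta^2).\tag{8}$$

Take $d_0$ so large that $2C_1\eta\le1-\gamma$. If $\|e_j\|^2\le2C_1\eta^2$ for all $j>k$, then $\Delta_k\le2C_1\eta^2/(1-\gamma)\le\eta$. Since $\Delta_{n-1}=0$, backward induction in (8) proves
$$\|e_k\|^2\le2C_1\eta^2\qquad\text{for all }k.\tag{9}$$
Choose $\tilde\phi_k\in V_{q,d}$ with $\|\phi_k-\tilde\phi_k\|_\infty\le C\eta$. Lemma 2 and (9) yield
$$\|e_k\|_\infty\le C\eta+Cd^N\|\pi_k-\tilde\phi_k\|\le C/d.$$
After increasing $d_0$, the policy $\pi$ therefore lies in the convex set
$$U=\{\pi\in V_{q,d}^n:\ \|\pi_k-\phi_k\|_\infty\le r_*\text{ for all }k\}.$$

By Lemma 1, $\mathcal J$ is strongly convex on $U$ with modulus $1/(2L^2)$. All stationary points lie in $U$, so there is at most one. A global minimizer exists by (3), and its excess cost is bounded by (1), (3), and (9). This proves the first statement.

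On $U$, strong convexity gives $\mathcal J(\pi)-\mathcal J(\hat\pi)\le L^2\|\nabla\mathcal J(\pi)\|^2$. Outside $U$, we have shown that $\|\nabla\mathcal J(\pi)\|>d^{-3N-4}$. This proves (7).

For the third statement, suppose that $\mathcal J(\pi)\le\mathcal J(\pi^0)$. By (3), $\|e_k\|\le L\sqrt D$ and $\Delta_k\le L^2D$. For a large enough constant in the bound on $\Lambda$, Lemma 1 gives $\|G_k\|\le\Lambda$. A gradient step then moves each $\pi_k$ by at most one, and the gradient is $\Lambda$-Lipschitz along the step, again by Lemma 1. The cost thus decreases by at least $\|\nabla\mathcal J(\pi)\|^2/(2\Lambda)$.

By (7), each step either lowers the cost by at least $d^{-6N-8}/(2\Lambda)$ or multiplies $\mathcal J-\mathcal J(\hat\pi)$ by at most $1-1/(2\Lambda L^2)$. There are at most $2\Lambda Dd^{6N+8}$ steps of the first kind, and the bound follows.

Finally, suppose that $\phi_k\in V_{q,d}$ for all $k$ and $\pi\ne\phi$. Let $k$ be the last index with $e_k\ne0$. Then $\Delta_k=0$ and $Ze_k\in V_{q,d}$. Lemma 3 shows that $\pi$ is not stationary. ∎

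**Remark 2.** From $\pi^0=0$ we have $D\le Cn$, so the number of iterations is polynomial in $n$, $d$, and $\log(1/\epsilon)$ for fixed $X$, $L$, and $q$. The dependence on $N$ and $L$ is very poor, and the basis is badly conditioned before orthonormalization. We make no claim of practical efficiency for this basis.

**Remark 3.** One sequence of scalar bases serves all problems on $X$. For each $q$, only finitely many integers $L$ satisfy $q_0\le q$. Let $d(q)$ exceed all the corresponding thresholds $d_0$. Every problem satisfying Assumptions 1–3 then has exactly one stationary point over $V_{q,d(q)}$ for all large $q$.

Assumption 3 can be replaced by approximate knowledge of the optimal input at one state.

**Proposition 1.** Suppose that Assumptions 1 and 2 hold and that vectors $\hat u_k$ with $|\hat u_k-\phi_k(0)|\le1/(8L^2)$ are given. One can add nonnegative terms to the stage costs, depending only on $\hat u_k$ and $L$, such that $J_k^*$ and $\phi_k$ are unchanged and Assumptions 1–3 hold with a constant depending only on $L$.

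*Proof.* Put $\delta=1/(4L^2)$. Let $0\le\beta\le1$ be smooth, with $\beta(0)=1$ and support in $\{|x|\le\delta/(2L)\}$. Convolve $t\mapsto(t-3\delta/2)_+^2$ with a smooth even probability density supported in $[-\delta/2,\delta/2]$. Call the result $h_0$, and put $h(z)=h_0(|z|)$.

The function $h$ is smooth and convex. It vanishes for $|z|\le\delta$ and satisfies $h(z)\ge(|z|-3\delta/2)_+^2$. Its Hessian is bounded and Lipschitz with constants depending only on $\delta$.

Add $4(L+1)\beta(x)h(u-\hat u_k)$ to $c_k$. This term vanishes on the graph of $\phi_k$. By backward induction, $J_k^*$ and $\phi_k$ are unchanged, and the same term is added to $Q_k^*$. Convexity gives
$$e\cdot\nabla h(\phi_k(0)+e-\hat u_k)\ge h(\phi_k(0)+e-\hat u_k)\ge(|e|-2\delta)_+^2.$$
For $|e|\le4\delta$, Assumption 3 follows from the last bound in (1). For $|e|>4\delta$, the added term contributes at least $(L+1)|e|^2$, while the original term is at least $-L|e|^2$. ∎

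The modification does not lower the cost of any policy. The bounds on excess cost therefore carry over to the original problem.

### C. Examples

*Example 2.* Take any dynamics satisfying Assumption 2, any smooth maps $\phi_k$, $c_n=0$, and
$$c_k(x,\phi_k(x)+e)=\sum_{i=1}^M\big[e^{(i)2}+\beta(x)(1-\cos e^{(i)})\big],$$
where $e^{(i)}$ is the $i$th component of $e$. Let $\beta\ge0$ be smooth, with $\beta(0)=0$ and $\beta=10$ outside a small ball. Then $J_k^*=0$, $Q_k^*=c_k$, and Assumptions 1 and 3 hold.

The derivative $2t+10\sin t$ is negative at $3\pi/2$ and positive at $2\pi$. Hence each Q-function has at least $3^M-1$ spurious local minimizers at every state outside the ball. Nevertheless, the one-shot problem of Theorem 2 has a single stationary point.

*Example 3.* Neither Assumption 3 nor uniqueness of the optimal input can simply be dropped. Let $n=1$, and suppose that $u=0$ is a nondegenerate local minimizer at every state but is suboptimal on an open set of states. The zero policy is then a strict local minimizer in every finite-dimensional class, with a fixed positive excess cost.

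A state-independent double well of this kind satisfies Assumption 1 but not Assumption 3. A cost that is strongly convex near $x=0$ and develops a deeper second well elsewhere satisfies Assumption 3, but it has two optimal inputs at some state.

## IV. Dynamic Programming under Polynomial and Neural Policies

### A. Problem Formulation

In the one-shot problem, the dynamics determine the state distribution, so we adapted the basis. In DP, the designer may choose the states on which each policy is fitted. We can therefore keep a standard basis and adapt the distribution. We replace Assumptions 2 and 3 by the following condition, which allows deterministic dynamics.

**Assumption 4.** The set $X$ is the closed unit ball, and all costs are nonnegative. Moreover, $c_k(0,0)=c_n(0)=0$ and $f_k(0,0,w)=0$ for all $k$ and $w$.

It follows that $J_k^*(0)=0$ and $\phi_k(0)=0$. Let $\mathcal P_d$ be the space of polynomial maps of degree at most $d$ that vanish at the origin. It is invariant under $x\cdot\nabla$.

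Sample $x=rz$, where $z$ is uniform on the unit sphere and $r$ is independent of $z$. The density $s\in C^1[0,1]$ of $r$ is assumed positive on $(0,1]$. For $k=n-1,\dots,0$, DP with local search takes $\pi_k$ to be any stationary point of
$$\min_{\mu\in\mathcal P_d}\ \mathbb E\Big[\frac{Q_k^\pi(x,\mu(x))}{|x|^2}\Big],\tag{P2}$$
where $Q_k^\pi$ is built from the policies already chosen. Unlike the parameterized DP of [1], this does not require one parameter vector to be locally optimal at all states simultaneously.

In the results below, $Q_k^\pi$ is $C^2$, nonnegative, and zero at $(0,0)$. The integrand and its parameter derivatives are therefore bounded, locally uniformly in the parameters.

Fix $\kappa\ge0$ such that
$$x\cdot\nabla_xB_k(x,e)\le\kappa|x|\,B_k(x,e)\qquad\text{for all }k,x,e.\tag{10}$$
By (1), the value $\kappa=L^3$ always works. Define
$$\Phi(r)=\frac{\exp(\kappa r)\,s(r)}r,\qquad a(r)=-\frac{r\Phi'(r)}{\Phi(r)},\qquad\|g\|_s^2=\mathbb E\frac{|g(x)|^2}{|x|^2}.$$

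**Lemma 4.** Let $F(x,e)$ and $e(x)$ be $C^1$. Suppose that $F=O(|x|^2)$ and $\nabla F=O(|x|)$ at the points $(x,e(x))$. Then
$$\mathbb E\frac{\nabla_eF\cdot(x\cdot\nabla e)}{r^2}=s(1)\,\mathbb EF(z,e(z))+\mathbb E\frac{(a(r)+\kappa r)F-x\cdot\nabla_xF}{r^2}.\tag{11}$$

*Proof.* Fix $z$ and put $h(r)=F(rz,e(rz))$. Then $\nabla_eF\cdot(x\cdot\nabla e)=rh'-x\cdot\nabla_xF$. Integrate $(s/r)h'$ by parts, using $-(s/r)'=(a+\kappa r)s/r^2$. The boundary term at zero vanishes because $h=O(r^2)$. Averaging over $z$ proves (11). ∎

### B. The choice of the sampling law

**Theorem 3.** Fix $\kappa$ and $s$. Consider the problems that satisfy Assumptions 1 and 4, inequality (10), and $\phi_k\in\mathcal P_d$ for all $k$.

1. If $\Phi$ is nonincreasing and not constant, then $\phi_k$ is the only stationary point of (P2) at every step, for every such problem and every $d$.
2. If $\Phi$ is not nonincreasing, then (P2) has a spurious stationary point for some such problem with $n=M=1$ and $d=2$.

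*Proof.* For the first statement, use backward induction, so that $Q_k^\pi=Q_k^*$. Let $\mu$ be stationary and put $e=\mu-\phi_k$. Since $x\cdot\nabla e\in\mathcal P_d$, the left side of (11) vanishes for $F=B_k$. By (10),
$$\mathbb E\big[a(r)B_k(x,e(x))/r^2\big]\le0.$$
The function $a$ is nonnegative and is positive on an interval. Hence the polynomial $e$ vanishes on an open set, so $e=0$.

For the second statement, choose a closed interval $I\subset(0,1)$ of positive length on which $\Phi'>0$. Let $h\ge0$ be smooth, nonzero, and supported in $\{r^2:r\in I\}$. Let $\beta>0$ be smooth, constant near zero, equal to $\exp(\kappa r)$ on $I$, and such that $\beta'\le\kappa\beta$. Take $f_0=0$, $c_1=0$, and
$$c_0(x,u)=\beta(|x|)\big(\epsilon u^2+h(u)\big).$$
All the assumptions hold with $\phi_0=0$. Along the policies $\theta|x|^2$, the derivative of the objective at $\theta=1$ equals
$$O(\epsilon)+\int_I\Phi(r)\,r\,h'(r^2)\,dr=O(\epsilon)-\tfrac12\int_I\Phi'(r)h(r^2)\,dr.$$
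This is negative for small $\epsilon>0$. The objective tends to infinity with $\theta$, so its derivative vanishes at some $\theta^*>1$.

The derivative of (P2) at $\theta^*|x|^2$ is invariant under orthogonal transformations of $x$. The average of any element of $\mathcal P_2$ over these transformations is a multiple of $|x|^2$. Hence the derivative vanishes on all of $\mathcal P_2$. The objective is positive at this point and zero at $\mu=0$. ∎

**Remark 4.** Minimizing an unnormalized cost under a $C^1$ radial density $\sigma$ corresponds to $s\propto r^2\sigma$. Then $\Phi(r)\to0$ as $r\to0$, so the second case applies. This covers uniform and truncated Gaussian sampling without normalization.

### C. From local search to global optimality

From now on, we use the truncated exponential law
$$s(r)\propto\exp(-\kappa r),\tag{12}$$
for which $a\equiv1$. The optimal policy no longer needs to be a polynomial.

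**Theorem 4.** Suppose that Assumptions 1 and 4 hold and that $Q_k^*$ and $\phi_k$ are $C^\infty$. Suppose also that $f_k(\cdot,\cdot,w)$ is $C^2$, with first and second derivatives bounded uniformly in $w$. Use the law (12), with $\kappa$ satisfying (10).

There is $d_0$, depending on the problem and on $\kappa$, such that for every $d\ge d_0$, problem (P2) has exactly one stationary point at each step. The resulting policy satisfies $\|J_0^\pi-J_0^*\|_\infty=O(d^{-j})$ for every $j$.

*Proof.* Call a quantity *negligible* if it is $O(d^{-j})$ for every $j$. Constants may depend on the problem and on $\kappa$, but not on $d$. We prove by backward induction that $\pi_k$ is unique for large $d$ and that $\|J_k^\pi-J_k^*\|_{C^2}$ is negligible. The difference is zero for $k=n$.

Assume the claim at step $k+1$, and drop the index $k$. By (2), the function $R$ and its first two derivatives are bounded by a negligible number $\Delta$. Since $R\ge0$ and $R(0,0)=0$, we have $\nabla R(0,0)=0$. Define $S$ and $F=B+S$ as in the proof of Lemma 3. Then
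$$|\nabla_eS|\le C\Delta(r+|e|),\qquad|S|\le C\Delta(r+|e|)|e|,\qquad|\nabla_xS|\le C\Delta|e|.$$
For large $d$, these bounds and (10) give
$$(1+\kappa r)F-x\cdot\nabla_xF\ge\frac{|e|^2}{2L}-C\Delta^2r^2,\qquad F\ge-C\Delta^2.$$
The right side of (11) is therefore at least $\|e\|_s^2/(2L)-C\Delta^2$.

By Jackson's theorem, the best uniform polynomial approximations of $\phi$ have negligible error. Applying Markov's inequality to their successive differences and summing shows that the $C^2$ error is also negligible. After subtracting the constant term, we obtain $\tilde\phi\in\mathcal P_d$ for which $\eta=\|\phi-\tilde\phi\|_{C^2}$ is negligible.

Let $\mu$ be any stationary point, and put $e=\mu-\phi$. The derivative of (P2) in the direction $x\cdot\nabla(\mu-\tilde\phi)$ is zero, and $|x\cdot\nabla(\tilde\phi-\phi)|\le\eta r$. Thus the left side of (11) is at most $C\eta(\|e\|_s+\Delta)$. It follows that
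$$\|e\|_s\le C(\Delta+\eta).$$
Since $\|\cdot\|\le C\|\cdot\|_s$, applying (5) to $\mu-\tilde\phi$ shows that $\|e\|_{C^2}$ is negligible, uniformly over all stationary points.

For large $d$, all stationary points therefore lie in the convex set $\{\|\mu-\phi\|_\infty\le L^{-2}\}$. On this set, $\nabla_u^2Q^\pi\succeq(1/L-\Delta)I\succ0$, so the objective is strictly convex. There is thus at most one stationary point. One exists because the objective is at least $\|\mu-\phi\|_s^2/L$ and hence attains its minimum.

Finally, $B$ is smooth and $B(x,0)=0$. By (2), $J_k^\pi-J_k^*=B(x,e(x))+R(x,\mu(x))$ has a negligible $C^2$ norm. This closes the induction. ∎

The dilation direction is also available in any network whose first layer is linear, because it is obtained by scaling that layer.

**Proposition 2.** Suppose that Assumptions 1 and 4, inequality (10), and (12) hold, and that the policies after step $k$ are optimal. Replace $\mathcal P_d$ in (P2) by a family $\mu_\theta$ that is $C^2$ in $(\theta,x)$ and satisfies $\mu_\theta(0)=0$. Let $\mathcal T_\theta$ be the span of its partial derivatives with respect to $\theta$. If $\theta$ is stationary and $x\cdot\nabla\mu_\theta\in\mathcal T_\theta$, then
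$$\mathbb E\frac{Q_k^*(x,\mu_\theta(x))-J_k^*(x)}{|x|^2}\le2L\min_{g\in\mathcal T_\theta}\|g-x\cdot\nabla\phi_k\|_s^2 .$$

*Proof.* Denote the left side by $H$, and put $e=\mu_\theta-\phi_k$. For $g\in\mathcal T_\theta$, equations (10) and (11) and stationarity give
$$H\le\mathbb E\frac{\nabla_eB_k\cdot(x\cdot\nabla e)}{r^2}=\mathbb E\frac{\nabla_eB_k\cdot(g-x\cdot\nabla\phi_k)}{r^2}.$$
Since $B_k\ge0$ has an $L$-Lipschitz gradient in $e$, we have $|\nabla_eB_k|^2\le2LB_k$. The Cauchy–Schwarz inequality yields $H\le\sqrt{2LH}\,\|g-x\cdot\nabla\phi_k\|_s$. ∎

**Remark 5.** Let $\mu_\theta(x)=P(x)+h(Ax)-h(0)$, where $P\in\mathcal P_d$, the matrix $A$, and the weights of a smooth network $h$ are all trained. If $\phi_k\in\mathcal P_d$ for all $k$, then the bound in Proposition 2 is zero. By backward induction, every stationary point at every step represents the optimal policy, for any depth and width of $h$.

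*Example 4.* In Example 2, take $\beta\equiv10$, $\phi_k(0)=0$, and any dynamics allowed by Theorem 4. The Q-functions now have at least $3^M-1$ spurious local minimizers at every state. Inequality (10) holds with $\kappa=0$. With a uniformly sampled radius and a high enough degree, each step of (P2) has a single stationary point.

## V. Conclusion

We studied smooth finite-horizon problems with a compact convex state space, unconstrained inputs, and a unique optimal input with quadratic growth. For these problems, spurious local minimizers of the Q-functions need not appear in policy optimization. Under smooth positive transition densities, a guarantee for arbitrary bases requires star-shapedness at every state, whereas a dilation-invariant basis of high degree needs its strong form at only one. For regulation problems, polynomials of high degree give a single stationary point at each step of DP when the cost is normalized and the sampling law is chosen suitably.

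The results do not cover discontinuous optimal policies, active input constraints, or time-invariant policies over an infinite horizon. It also remains open whether the conclusion of Theorem 2 can be obtained with a well-conditioned basis of moderate size.
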